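# The Price of Tractability: The Optimal Polynomial-Time Exponent of Every Monotone Link in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear model (GLM) with $d$ parameters and $N$ observations, global maximum likelihood has squared Hellinger risk $\tilde O(d/N)$ under every covariate distribution. For non-canonical links, computing it can require non-convex optimization. Variational inequality (VI) estimators are tractable but lose accuracy. We ask how much accuracy a tractable estimator must lose, and answer this link by link. For every Lipschitz monotone link with normal, Bernoulli or Poisson responses, we give an explicit exponent $\gamma\in[1/2,1]$. A reweighted VI estimator attains every exponent of $N$ below $\gamma$ in polynomial time, uniformly over designs, with a prefactor polynomial in $d$ and in the logarithm of the parameter norm. Under the hypergraphic planted clique conjecture, no polynomial-time estimator attains a larger exponent. Both bounds are governed by one modulus, which compares short and long secants of the link. Heavy-tailed and Gaussian-mixture binary links have rate $d/N$, and clipped Poisson links have rate $\sqrt{d/N}$. Every exponent in between also occurs.

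## 1 Introduction

The link function of a GLM is usually chosen for modeling reasons, but it also determines how the model can be fitted. A canonical link gives a convex negative log-likelihood. Links that are clipped, heavy-tailed or built from mixtures generally do not. The global maximum likelihood estimator (MLE) remains accurate for these links, but local optimization need not find it.

The VI estimator of Juditsky and Nemirovski [14] avoids this difficulty by solving a monotone estimating equation. Zhu, Lee and Xie [26] developed its statistical theory under a strong Minty condition. They showed that it is generally less efficient than the MLE, and interpreted the loss as the cost of global convergence. They also proposed the Minty modulus and the Lipschitz constant as guides for choosing a link.

This leaves open whether the cost belongs to one estimator or to the problem, and which property of the link determines it. In this paper, we study the best accuracy that any polynomial-time estimator can guarantee over all designs. Neither non-convexity of the likelihood nor a vanishing derivative decides the answer. A link is costly when it is nearly constant on some interval, relative to the noise, and changes much more on a moderately larger interval.

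**Contributions.** We measure this property by a *secant modulus* $\Gamma$ and introduce a reweighted VI estimator (Section 3). The estimator runs in polynomial time and has risk $\tilde O(\Gamma d/N)$, without a Minty, curvature or eigenvalue condition (Section 4). An average-case reduction gives a lower bound in terms of the same modulus for each individual link. Together, the two bounds determine the optimal exponent of every Lipschitz monotone link (Section 5). We then evaluate the modulus for the non-canonical links in the experiments of [26] and for a family that realizes every intermediate exponent (Section 6). The upper bounds are unconditional. The lower bounds assume the hypergraphic planted clique conjecture.

## 2 Background and Problem Setup

Let $P_\mu$ be the unit-variance normal, Bernoulli or Poisson distribution with mean $\mu$. Its variance is $v(\mu)=1$, $\mu(1-\mu)$ or $\mu$, respectively. Put
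$$S(\mu):=\min\{v(\mu),\sqrt{v(\mu)}\}.$$
Both $v$ and $S$ are 1-Lipschitz. We observe i.i.d. pairs $(x_t,y_t)_{t=1}^N$ with $x_t\in\mathbb R^d$ and
$$\mathbb E[y\mid x]=u(x^\top\beta^\star).$$
Here $u=g^{-1}$ is a known inverse link with values in the mean space of the family. For brevity we call $u$ the link. An intercept is treated as a coordinate of $x$. The model is *well specified* if $y\mid x\sim P_{u(x^\top\beta^\star)}$.

Write $H^2(\mu,\mu')=\frac12\int(\sqrt{dP_\mu}-\sqrt{dP_{\mu'}})^2$. The risk of a fitted mean function $\hat\mu$ is
$$\mathcal R(\hat\mu):=\mathbb E_x\,H^2\big(\hat\mu(x),u(x^\top\beta^\star)\big).$$
We write $\mathcal R(\beta)$ when $\hat\mu(x)=u(x^\top\beta)$. In regular models, this is locally one eighth of the squared parameter error in the Fisher information norm. It remains meaningful when $\beta^\star$ is not identifiable.

**Assumption 2.1.** For known $B,L\ge1$:

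1. The link $u$ is nondecreasing and $L$-Lipschitz.
2. We have $\|x\|\le1$ almost surely, and $\beta^\star\in\mathcal B:=\{\beta:\|\beta\|\le B\}$.
3. With $\mu^\star=u(x^\top\beta^\star)$, we have $\log\mathbb E[e^{t(y-\mu^\star)}\mid x]\le v(\mu^\star)t^2$ for $|t|\le1$.

Every well-specified model satisfies condition 3. *Polynomial time* means polynomial in $N$, $d$ and $\log(BL)$. We assume that $u$ can be evaluated in polynomial time. As in [19], arithmetic and sampling from standard distributions are taken to be exact. The notation $\tilde O$ hides powers of $\log(4BLN)$.

**Maximum likelihood estimation.** In a well-specified model, standard bracketing bounds [24] give the global MLE over $\mathcal B$ risk $\tilde O(d/N)$, for every link and design above. Any polynomially slower rate is therefore due to computation.

**Variational inequality formulation.** The VI estimator is a zero of the monotone operator
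$$V_N(\beta)=\frac1N\sum_{t=1}^N V_{(x_t,y_t)}(\beta),\qquad V_{(x,y)}(\beta)=\big(u(x^\top\beta)-y\big)x.$$
The gradient of the negative log-likelihood has the same summands, multiplied by the weights $u'/v(u)$. These weights give efficiency. Their dependence on $\beta$ can destroy monotonicity.

**Relation to prior work.** The operator $V_N$ is the gradient of the matching loss [1]. For bounded responses, GLMtron [15] has squared error $\tilde O(BL/\sqrt N)$ under arbitrary bounded designs. Chandrasekaran et al. [5] obtain $\tilde O(\sqrt{d/N})$ for sigmoidal binary models, in time polylogarithmic in $B$. The rates of order $1/N$ in [14, 21, 26] rest on strong monotonicity, design regularity or a Minty modulus, and their constants deteriorate with these quantities. For logistic regression, exponential weights gives design-free fast rates because the posterior is log-concave [11, 12, 16].

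On the negative side, Diakonikolas et al. [9] proved a quadratic gap in sample complexity for halfspaces with random classification noise, against statistical queries and low-degree tests. That model has a step link, and it is the closest precedent for our lower bound. We know of no earlier characterization of the polynomial-time rate as a function of the link.

Several of our tools are borrowed. Volume arguments with log-concave sampling go back to [2]. Reweighting a convex surrogate according to the current iterate appears in the Massart noise literature [6, 10]. Our weights are secant versions of the quasi-likelihood weights of [23]. The reduction uses rejection kernels [4, 13, 20] and the unfolding of a hypergraph into an unbalanced planted biclique [3].

## 3 From VI to Reweighted VI

**Failure of equal weights.** Take Bernoulli responses with $u(z)=\frac12+\frac1\pi\arctan z$ and $d=1$. Let $x$ be uniform on $\{N^{-2},1\}$ and let $\beta^\star=N^2$. With probability tending to one, all responses at $x=1$ equal one. Hence
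$$N^2V_N(2N^2)\xrightarrow{\ p\ }\frac1{2\pi}\Big(\arctan2-\frac\pi4-\frac12\Big)<0.$$
Since $V_N$ is increasing, any zero of $V_N$ then exceeds $2\beta^\star$, and its risk is bounded away from zero. The estimator below has risk $O(\log^2N/N)$ on this example.

**The secant modulus.** Define the oscillation
$$\omega(z,\delta):=\max\{u(z+\delta)-u(z),\ u(z)-u(z-\delta)\}.$$

**Definition 3.1 (Secant modulus).** For $0<\varepsilon\le1$ and $R,B\ge1$, let
$$\Gamma(\varepsilon,R,B):=\max\left\{1,\ \sup\ \frac{\delta}{|z'-z|}\cdot\frac{\min\{|u(z')-u(z)|,\ S(u(z))\}}{\omega(z,\delta)+\varepsilon\sqrt{v(u(z))}}\right\}.$$
The supremum is over $z,z'\in[-B,B]$ with $v(u(z))>0$, and over $\delta>0$ with $\delta\le|z'-z|\le R\delta$.

The ratio compares a long secant slope with a short one at the same point. The term containing $\varepsilon$ accounts for changes in the mean that are too small to detect. The modulus is nonincreasing in $\varepsilon$ and nondecreasing in $R$ and $B$. Since $S\le\sqrt v$, we always have $1\le\Gamma\le1/\varepsilon$.

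**The estimator.** We replace the derivative in the likelihood weight $u'/v(u)$ by a secant slope across the current uncertainty in $x^\top\beta$, and then freeze the weight. The uncertainty is represented by a log-concave density $\pi_t$. Below, $[\,\cdot\,]_K$ denotes clipping to $[-K,K]$, and $\eta>0$ is an absolute constant fixed in Appendix A.

**Algorithm 1 (Reweighted VI).** Set $\ell=8\log(4BLN)$ and $\varepsilon=\sqrt{d/N}$. Let $\pi_0$ be uniform on $\mathcal B$. For $t=1,\dots,N$:

1. By sampling from $\pi_{t-1}$, compute $\beta^t\in\mathcal B$ and $\hat\Sigma$ such that
$$\|\Sigma^{-1/2}(\beta^t-\bar\beta)\|\le\frac1{40N},\qquad \Sigma\preceq\hat\Sigma\preceq4\Sigma,\tag{1}$$
where $\bar\beta$ and $\Sigma$ are the mean and covariance of $\pi_{t-1}$.
2. Read $(x_t,y_t)$. Put $z=x_t^\top\beta^t$, $\mu=u(z)$, $K=\ell\max\{1,\sqrt{v(\mu)}\}$, and
$$\delta=\max\left\{\frac{(x_t^\top\hat\Sigma x_t)^{1/2}}{40},\frac1{LN}\right\},\qquad \lambda=\frac\eta K\min\left\{1,\frac{\omega(z,\delta)+\varepsilon\sqrt{v(\mu)}}{S(\mu)}\right\}.$$
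If $v(\mu)=0$, put $\lambda=\eta/K$.
3. Put $f(r)=[u(z+\delta r)-\mu]_K$ and $\tilde y=[y_t-\mu]_{2K}$. Update
$$\pi_t\propto\pi_{t-1}e^{-\varphi_t},\qquad \varphi_t(\beta)=\lambda\int_0^{(x_t^\top\beta-z)/\delta}\big(f(r)-\tilde y\big)\,dr.$$

Return $\hat\beta=\beta^I$, with $I$ uniform on $\{1,\dots,N\}$.

Each $\varphi_t$ is convex, so each $\pi_t$ is log-concave. When no clipping occurs, $\nabla\varphi_t=(\lambda/\delta)V_{(x_t,y_t)}$.

## 4 Statistical Guarantees of the Reweighted Estimator

The risk exceeds the maximum likelihood rate by at most the secant modulus and logarithmic factors.

**Theorem 4.1 (Estimation error).** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds and $d\le N$. Then Algorithm 1 runs in polynomial time and, with probability at least $0.9$,*
$$\mathcal R(\hat\beta)\le C\ell^2\,\frac dN\;\Gamma\Big(\sqrt{d/N},\ Cd\ell,\ B\Big).$$

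**Remark 4.2.** The algorithm does not compute $\Gamma$. Like the original VI estimator, it needs a correct conditional mean and a noise bound, but not a correct likelihood. Since $\Gamma\le1/\varepsilon$, its risk is $\tilde O(\sqrt{d/N})$ for every link.

## 5 Computational Limits

We next show that a large modulus obstructs every polynomial-time estimator. In a random $r$-uniform hypergraph, each hyperedge is present independently with probability $1/2$. In the planted version, all hyperedges within a uniformly random set of $k$ vertices are added. We use the following conjecture [18, Conjecture 1]; see also [3, 19, 25].

**Assumption 5.1 (Hypergraphic planted clique).** Fix $r\ge2$ and $\alpha\in(0,1/2)$, and let $k=\lceil n^{1/2-\alpha}\rceil$. For every sequence of randomized polynomial-time tests between the random and planted hypergraphs on $n$ vertices, the sum of the two error probabilities has limit inferior at least $1/2$.

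We allow the tests in the sequence to use a bounded number of numerical constants that depend on $n$. The estimators below may return any mean function that can be evaluated in polynomial time.

**Theorem 5.2 (Lower bound for each link).** *Suppose that Assumption 5.1 holds. Fix one of the three families, a nondecreasing Lipschitz link $u$, and $\zeta\in(0,1/10)$. Let $(N,d,B)$ run through a sequence with $N\to\infty$, $N^\zeta\le d\le N$, $1\le B\le e^N$, and*
$$\Gamma_N:=\Gamma\Big(\sqrt{d/N},\ N^{\zeta/5},\ B\Big)\ge N^{2\zeta}.$$
*Then no polynomial-time estimator can guarantee, along this sequence and with probability at least $0.9$,*
$$\mathcal R(\hat\mu)\le N^{-5\zeta}\,\frac dN\,\Gamma_N$$
*for all well-specified models with $\|x\|\le1$ and $\|\beta^\star\|\le3\sqrt d\,B$.*

Call $\gamma\in(0,1]$ *attainable* for a given link and family if there are a polynomial-time estimator and a constant $C$ such that
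$$\mathcal R(\hat\mu)\le C\,\big(d\log(eB)\big)^C\,N^{-\gamma}$$
with probability at least $0.9$, for all $N,d,B$ and all well-specified models satisfying Assumption 2.1. Without the time restriction, the MLE attains every $\gamma<1$. Combining the two theorems gives our main result.

**Theorem 5.3 (Optimal exponent).** *For each of the three families and every nondecreasing Lipschitz link $u$, define*
$$\gamma(u):=1-\inf_{\rho>0}\ \limsup_{N\to\infty}\frac{\log\Gamma\big(N^{-1/2},\,N^\rho,\,e^{N^\rho}\big)}{\log N}\ \in\ [1/2,1].$$
*Every $\gamma\in(0,\gamma(u))$ is attainable, by Algorithm 1. Under Assumption 5.1, no $\gamma\in(\gamma(u),1]$ is attainable.*

## 6 Rates for Specific Links

The modulus is a one-dimensional quantity and can often be evaluated directly. Constants in this section depend on the link.

**Proposition 6.1.**

*(a) Suppose that $v(u(z))>0$ for all $z$, and that $u'(z)\asymp S(u(z))/\psi(z)$ almost everywhere for a positive Lipschitz function $\psi$. Then $\Gamma(\varepsilon,R,B)\le C$.*

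*(b) Let $u$ be nonconstant and let $v(\mu_0)>0$. Suppose that $u=\mu_0$ on a nondegenerate interval, or that $|u(z)-\mu_0|=O(|z|^{-c})$ in one tail for some $c>0$. Then $\Gamma(\varepsilon,R,B)\asymp1/\varepsilon$ for $R\ge C$ and $B\ge C\varepsilon^{-C}$.*

*(c) For normal responses and real $m\ge1$, let $u(z)=z^m$ on $[0,1]$ and $u(z)=z$ elsewhere. Then $\Gamma(\varepsilon,R,B)\asymp\varepsilon^{1/m-1}$ for $R\ge2$.*

*(d) For normal responses and real $m\ge1$, let $u(z)=\operatorname{sign}(z)|z|^m$ on $[-1,1]$ and $u(z)=z$ elsewhere. Then $\Gamma(\varepsilon,R,B)\le CR^{m-1}$.*

For Bernoulli responses, (a) is a version of the Csörgő–Révész condition [7]. It holds with $\psi=1$ for the logistic link. It holds with $\psi=1+|z|$ for the arctangent link and every Student-$t$ distribution function. By the Mills ratio, it holds with $\psi=1/(1+|z|)$ for the probit link and every finite Gaussian mixture. For the Poisson softplus model, take $\psi=\sqrt{1+z_+}$.

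**Table 1.** Polynomial-time risk, up to logarithmic factors. The global MLE attains $d/N$ in every row.

| Response | Link $u$ | Risk of Algorithm 1 | $\gamma(u)$ |
|---|---|---|---|
| Bernoulli | logistic, probit, arctangent, Student-$t$, Gaussian-mixture CDF | $d/N$ | $1$ |
| Poisson | softplus | $d/N$ | $1$ |
| Normal | two-sided power (d) | $d^m/N$ | $1$ |
| Normal | one-sided power (c) | $(d/N)^{(m+1)/(2m)}$ | $\frac{m+1}{2m}$ |
| Normal | $\max\{0,z\}$, softplus, logistic | $\sqrt{d/N}$ | $\frac12$ |
| Poisson | clipped exponential, scaled Gaussian-mixture CDF | $\sqrt{d/N}$ | $\frac12$ |

In the last three rows (with $m>1$), the order of $\Gamma$ does not depend on large $R$. Theorem 5.2 therefore shows that these rates are optimal jointly in $d$ and $N$, up to a factor $N^{o(1)}$. This holds whenever $d=\lceil N^a\rceil$ with $0<a<1$ and $B$ is a sufficiently large power of $N$.

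**Remark 6.2.** The link in (d) is flat on both sides of the origin and has exponent one. The link in (c) is flat on only one side and has a smaller exponent. The response family matters as well. A Gaussian-mixture CDF has exponent one for Bernoulli responses, because the noise vanishes where the link saturates. For Poisson responses the noise persists at the upper limit, and the exponent is $1/2$.

## 7 Discussion

The trade-off identified in [26] has an avoidable part and, under Assumption 5.1, an unavoidable part. The secant modulus separates them. For link design, Proposition 6.1 shows that heavy tails and mixtures need not cost more than logarithmic factors. Saturation at a level where the response is still noisy costs a square root. These statements are uniform over designs, so they are consistent with root-$N$ asymptotics for any fixed regular model.

Some questions remain open. When $\Gamma$ grows with $R$, as in case (d), we determine the exponent of $N$ but not the best power of $d$. We do not obtain the Cramér–Rao constant, and the upper bound does not cover non-monotone links. Finally, Algorithm 1 samples from a log-concave density at every step, so it is much slower than a fixed-point iteration. We have not evaluated it numerically.

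## Appendix A: Proofs for Section 4

We use two published facts about log-concave distributions.

- **(F1)** Linear images of log-concave distributions are log-concave. A real log-concave variable $W$ with mean zero and variance one has density at most one. It satisfies $\mathbb P(W\ge0)\ge1/e$ and $\mathbb P(|W|\ge r)\le e^{1-r}$ [17, Section 5].
- **(F2)** If $F$ is convex and $\Lambda$-Lipschitz on $\mathcal B$, with $\Lambda\ge1$, then one can sample from the density proportional to $e^{-F}$ within total variation $\xi$, in time polynomial in $d$, $\log(B\Lambda)$ and $1/\xi$ [17, 22].

Since $\|\nabla\varphi_t\|\le3\lambda K/\delta\le LN$, each $\log\pi_t$ is $LN^2$-Lipschitz on $\mathcal B$. By (F1), the standardized marginals of $\pi_t$ have bounded fourth moments. Take the empirical mean and twice the empirical covariance of polynomially many samples. By Chebyshev's inequality and (F2), these satisfy (1) with probability at least $1-1/(100N)$. This proves the running time claim.

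For the analysis, replace any estimates that violate (1) by the exact mean and covariance. This changes the run with probability at most $0.01$, and (1) now always holds.

We track the potential
$$\Phi_t:=\log\frac{\pi_t(\beta^\star)}{\pi_0(\beta^\star)}.$$
We show that it is bounded above, and that it increases in expectation whenever the prediction is inaccurate.

Fix a round $t$. Let $\mathcal F_t$ contain all randomness generated before $(x_t,y_t)$ is read, and condition on $\mathcal F_t$ and $x_t$. Abbreviate $v=v(\mu)$, $S=S(\mu)$ and $\tau=\max\{1,\sqrt v\}$. Then $K=\ell\tau\ge S$ and $S\tau=v$. Define
$$s=\frac{x_t^\top\beta^\star-z}\delta,\qquad h=|\mu^\star-\mu|,\qquad\bar h=\min\{h,K\},$$
$$a=\min\{\omega(z,\delta),K\},\qquad J=\int_0^s\big(f(s)-f(r)\big)\,dr\ \ge0.$$
We present the case $s\ge0$, in which $f(s)=\bar h$. The case $s<0$ follows by reversing signs. Note that
$$\bar h\le a+J.\tag{2}$$
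Indeed, $\bar h\le a$ if $s\le1$. If $s>1$, integrating over $[0,1]$ gives $J\ge\bar h-a$.

**Lemma A.1 (Clipping).** *We have $\mathbb E\tilde y\ge\bar h-4Ke^{-\ell/4}$ and $\mathbb E\tilde y^2\le2v+4K\bar h$.*

*Proof.* Let $\kappa=\bar h/h$, with $\kappa=1$ if $h=0$. Put $\xi=\kappa(y_t-\mu^\star)$, so that $\kappa(y_t-\mu)=\bar h+\xi$.

Suppose that $\xi\ge-K$. If $\kappa=1$, then $y_t-\mu\ge-K$. If $\kappa<1$, then $y_t-\mu\ge\bar h+\xi\ge0$. In both cases $\tilde y\ge\min\{\bar h+\xi,2K\}$. Since always $\tilde y\ge-2K$, we obtain
$$\tilde y\ge\bar h+\xi-(\xi-K)_+-2K\,\mathbf 1\{\xi<-K\}.$$
We have $\kappa^2v(\mu^\star)\le v+K$. Assumption 2.1 therefore gives
$$\mathbb E\,e^{(\pm\xi-K)/(2\tau)}\le e^{(1+\ell)/4-\ell/2}.$$
Also $(\xi-K)_+\le Ke^{(\xi-K)/(2\tau)}$. The two error terms thus have total expectation at most $3Ke^{(1-\ell)/4}\le4Ke^{-\ell/4}$.

For the second claim, Assumption 2.1 gives $\operatorname{Var}(y_t)\le2v(\mu^\star)\le2v+2h$. Hence
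$$\mathbb E\tilde y^2\le\min\{2v+2h+h^2,\ 4K^2\}\le2v+4K\bar h.\qquad\square$$

**Lemma A.2 (Progress).** *Let $g_t=\lambda(a+J)/200$. Then $\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_t,x_t]\ge g_t-4\varepsilon^2$.*

*Proof.* Let $T=(x_t^\top\beta-z)/\delta$ with $\beta\sim\pi_{t-1}$. Put $b=\lambda\tilde y$ and $F(r)=\lambda\int_0^rf\ge0$. Then
$$\Phi_t-\Phi_{t-1}=\big(bs-F(s)\big)-\log\mathbb E_T\,e^{bT-F(T)}.\tag{3}$$
Since $s\le2BLN$ and $\lambda K\le\eta$, Lemma A.1 shows that the first term has expectation at least
$$\lambda J-4\eta se^{-\ell/4}\ge\lambda J-1/N.$$

For the second term, let $\sigma^2=x_t^\top\Sigma x_t$. By (1), $\delta\ge\sigma/40$ and $|\mathbb ET|\le1/N$. By (F1),
$$\mathbb P(|T|\ge1+40r)\le e^{1-r}.\tag{4}$$
Thus there is an absolute constant $C_0\ge1$ such that
$$\mathbb Ee^{cT}\le1+|c|/N+C_0c^2\qquad\text{for }|c|\le1/80.$$
Fix $\eta=1/(1600C_0)$. Then $|b|\le2\eta$, and $\mathbb E_Te^{\pm bT}\le2$.

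Suppose first that $\delta>1/(LN)$, so that $\delta\le\sigma/20$. By (F1), each of the events $\{T\ge2\}$ and $\{T\le-2\}$ has probability at least $1/e-3/20>1/5$. Since $a=\max\{f(1),-f(-1)\}$, we have $F(T)\ge\lambda a$ on one of them, say $E$. By Cauchy–Schwarz,
$$\mathbb E_T[e^{bT}\mathbf 1_E]\ge\frac{\mathbb P(E)^2}{\mathbb E_Te^{-bT}}\ge\frac1{50}.$$
Because $1-e^{-\lambda a}\ge\lambda a/2$, it follows that $\mathbb E_Te^{bT-F(T)}\le\mathbb E_Te^{bT}-\lambda a/100$.

If instead $\delta=1/(LN)$, then $\lambda a\le1/N$, and we use only $F\ge0$. In both cases,
$$-\log\mathbb E_Te^{bT-F(T)}\ge\frac{\lambda a}{100}-C_0b^2-\frac2N.$$

It remains to bound $\mathbb Eb^2$. Since $K\ge S$, replacing $\omega(z,\delta)$ by $a$ does not change $\lambda$. Hence $\lambda v\le\eta(a+\varepsilon\sqrt v)$. Multiplying by $\lambda$ and using $2\eta\varepsilon\lambda\sqrt v\le\lambda^2v+\eta^2\varepsilon^2$ gives
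$$\lambda^2v\le2\eta\lambda a+\eta^2\varepsilon^2.$$
By Lemma A.1 and (2),
$$C_0\mathbb Eb^2\le2C_0\lambda^2v+4C_0\eta\lambda\bar h\le8C_0\eta\lambda(a+J)+\varepsilon^2=g_t+\varepsilon^2.$$
Substitute these bounds into (3). The claim follows from $\lambda J+\lambda a/100\ge2g_t$ and $1/N\le\varepsilon^2$. $\square$

**Lemma A.3 (Progress controls error).** *If $|s|\le R$, then $H^2(\mu,\mu^\star)\le(800\ell/\eta)\,\Gamma(\varepsilon,R,B)\,g_t$.*

*Proof.* In all three families, the total variation distance between $P_{\mu^\star}$ and $P_\mu$ is at most $h$, and
$$\mathrm{KL}(P_{\mu^\star}\|P_\mu)\le h^2/v(\mu).\tag{5}$$
Considering $h\le S$ and $h>S$ separately, we get
$$H^2(\mu,\mu^\star)\le\min\{h^2/v,h,1\}\le\min\{h/S,1\}\min\{h/\tau,1\}\le\min\{h/S,1\}\,\frac{\ell\bar h}K.\tag{6}$$
When $v=0$, the term $h^2/v$ is omitted and $\min\{h/S,1\}$ is read as one.

If $\lambda=\eta/K$, the claim follows from (2) and (6). Otherwise $\lambda=\eta A/(KS)$, where $A=\omega(z,\delta)+\varepsilon\sqrt v>0$. Put $h_0=\min\{h,S\}$ and $\Gamma=\Gamma(\varepsilon,R,B)$. By (6), it suffices to prove
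$$A(a+J)\ge\frac{h_0\bar h}{4\Gamma}.\tag{7}$$
If $h_0\le2\Gamma A$, this follows from (2).

Suppose that $h_0>2\Gamma A$. Then $h>\omega(z,\delta)$, so $s>1$. For $1\le r\le s$, both $z$ and $z+r\delta$ lie in $[-B,B]$. Definition 3.1 gives
$$\min\{f(r),S\}\le\Gamma rA.$$
Taking $r=s$ shows that $r_0:=h_0/(2\Gamma A)$ lies in $(1,s/2]$. Taking $r=r_0$ gives $f(r_0)\le h_0/2\le\bar h/2$. Hence $J\ge r_0\bar h/2$, which proves (7). $\square$

**Lemma A.4 (Volume).** *We have $\Phi_t\le d\ell$ for all $t$. In round $t$, every $x_t$ in the unit ball satisfies $|s|\le42+40(d\ell-\Phi_{t-1})$.*

*Proof.* Let $\rho=1/(2BLN^2)$ and $\mathcal B'=(1-\rho)\beta^\star+\rho\mathcal B\subset\mathcal B$. Every point of $\mathcal B'$ is within $1/(LN^2)$ of $\beta^\star$. The Lipschitz bound on $\log\pi_t$ gives
$$1\ge\pi_t(\mathcal B')\ge\rho^de^{\Phi_t-1}\ge e^{\Phi_t-d\ell}.$$
This proves the first claim. On $\mathcal B'$ we have $|T-s|\le1$. By (4),
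$$e^{\Phi_{t-1}-d\ell}\le\pi_{t-1}(\mathcal B')\le e^{1-(|s|-2)/40},$$
which proves the second. $\square$

### Proof of Theorem 4.1

Let $Z_t=d\ell-\Phi_t+4\varepsilon^2(N-t)$. By Lemmas A.2 and A.4,
$$Z_t\ge0,\qquad Z_0\le2d\ell,\qquad\mathbb EZ_t\le\mathbb EZ_{t-1}-\mathbb Eg_t.$$
Put $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$. For the random index $I$, we obtain $\mathbb EZ_{I-1}\le2d\ell$ and $\mathbb E\bar g_I\le2d\ell/N$. By Markov's inequality, with probability at least $0.98$,
$$Z_{I-1}\le200d\ell\qquad\text{and}\qquad\bar g_I\le200d\ell/N.$$
On this event, Lemma A.4 gives $|s|\le9000d\ell$ for every possible covariate in round $I$. Integrating Lemma A.3 over that covariate yields
$$\mathcal R(\beta^I)\le\frac{800\ell}\eta\,\Gamma(\varepsilon,9000d\ell,B)\,\frac{200d\ell}N.$$
Adding the probability $0.01$ of a sampling failure completes the proof. $\square$

## Appendix B: Proofs for Section 5

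### Proof of Theorem 5.2

We construct a design in which most linear predictors lie in an interval where $u$ is nearly flat. A hidden set of design points lies outside that interval. An accurate estimator identifies this set and thereby finds a planted clique. Repeating each design point lets us match the reduction to the size of the change in the mean.

Suppose that the estimator in the statement exists. All estimates below are for sufficiently large $N$, and $c>0$ denotes a constant independent of $N$.

**Step 1: Parameters.** Let $\varepsilon=\sqrt{d/N}$. Choose $z,z',\delta$ in Definition 3.1 with ratio at least $\Gamma_N/2$. Put
$$\mu_0=u(z),\qquad v=v(\mu_0),\qquad A=\omega(z,\delta)+\varepsilon\sqrt v,$$
$$h=N^{-\zeta}\min\{|u(z')-\mu_0|,S(\mu_0)\}.$$
By continuity, some $z_1$ between $z$ and $z'$ has $\mu_1:=u(z_1)$ with $|\mu_1-\mu_0|=h$. Set $G=h/A$ and $\chi^2=h^2/v$. Then
$$\tfrac12N^\zeta\le\tfrac12N^{-\zeta}\Gamma_N\le G\le\sqrt N,\qquad\chi^2\le N^{-2\zeta},\qquad h\le N^{-\zeta}v,\qquad|z_1-z|\le N^{\zeta/5}\delta.\tag{8}$$

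Let $q=\lfloor N^\zeta\rfloor$, and let $r\ge2$ be the least integer with $M:=q^{r-1}\ge G^2$. Then $M\le qG^2\le N^2$. In particular $r$ is bounded, and we pass to a subsequence on which it is constant. Finally, put
$$k=\lceil(rq)^{(1-\zeta)/2}\rceil,\qquad b=\lfloor d/q\rfloor,\qquad w=N^{-1-\zeta}\,v/A^2.$$
Since $A^2\ge dv/N$, we have $bw\le N^{-\zeta}$.

**Step 2: A well-specified experiment.** Take a planted $r$-uniform hypergraph with $rq$ vertices and clique size $k$. Split the vertices into $r$ fixed parts of size $q$. Form a matrix $X\in\{\pm1\}^{M\times q}$ as follows. A row is a choice of one vertex from each of the first $r-1$ parts. A column is a vertex of the last part. An entry is $+1$ exactly when the corresponding hyperedge is present.

The clique determines a set $\mathcal P$ of planted rows and a set $\mathcal C$ of planted columns. Given the clique, the entries in $\mathcal P\times\mathcal C$ equal one, and all others are independent uniform signs. Choose $j_0$ uniformly from $\mathcal C$, and put $\mathcal C'=\mathcal C\setminus\{j_0\}$.

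Call the instance *good* if every part contains at least $k/(2r)$ clique vertices, and
$$\Big|\frac1{|\mathcal C'|}\sum_{j\in\mathcal C'}X_{ij}\Big|\le N^{-\zeta/5}\qquad\text{for all }i\notin\mathcal P.$$
Since $k\ge cN^{0.45\zeta}$, Hoeffding's inequalities for sampling with and without replacement [8] show that the instance is good with probability at least $1-e^{-N^c}$. For a good instance,
$$\frac{|\mathcal P|}M\ge\Big(\frac k{2rq}\Big)^{r-1}\ge cM^{-(1+\zeta)/2}\ge\frac{cN^{-3\zeta/2}}G=:p.\tag{9}$$

Let $x_i\in\mathbb R^q$ be row $i$ with its $j_0$-th entry replaced by one, divided by $\sqrt q$. Define
$$\beta=\sqrt q\,\Big(z\,e_{j_0}+\frac{z_1-z}{|\mathcal C'|}\mathbf 1_{\mathcal C'}\Big).$$
Then $\|x_i\|=1$ and $\|\beta\|^2\le5qB^2$. For a good instance, (8) gives
$$u(x_i^\top\beta)=\mu_1\quad(i\in\mathcal P),\qquad|u(x_i^\top\beta)-\mu_0|\le A\quad(i\notin\mathcal P).\tag{10}$$

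Place $b$ independent copies of this construction on disjoint blocks of coordinates of $\mathbb R^d$. Concatenate their parameters, padding with zeros, to obtain $\beta^\star$ with $\|\beta^\star\|\le3\sqrt d\,B$. To draw a covariate, select each block with probability $w$ and then a uniform row of that block. With the remaining probability, take $x=0$. Draw the responses from $P_{u(x^\top\beta^\star)}$.

All blocks are good with probability $1-o(1)$. Given the blocks, the $N$ observations are then i.i.d. from a well-specified model, so the estimator's guarantee applies.

**Step 3: An accurate estimator finds the planted rows.** Select one block uniformly, independently of everything else. Let $\mathcal E$ be the average of $H^2(\hat\mu(x_i),u(x_i^\top\beta^\star))$ over its rows. By the guarantee and Markov's inequality, with probability at least $0.8$ all blocks are good and
$$\mathcal E\le\frac{10}{bw}\,N^{-5\zeta}\frac dN\Gamma_N.$$
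On the other hand, $b\ge dN^{-\zeta}/2$, so (8) and (9) give
$$bw\,p\chi^2\ge c\,\frac dN\,N^{-7\zeta/2}\,G\ge c\,\frac dN\,N^{-9\zeta/2}\,\Gamma_N.$$
Thus $\mathcal E=o(p\chi^2)$ on this event.

Define $\hat{\mathcal P}=\{i:|\hat\mu(x_i)-\mu_0|\ge h/2\}$. Consider a row in $\hat{\mathcal P}\triangle\mathcal P$, with true mean $\mu$ and fitted mean $\hat\mu$. By (10) and $A=h/G\le h/4$, its error $\Delta=|\hat\mu-\mu|$ is at least $h/4$. Apply Cauchy–Schwarz to $\int(y-\mu)(dP_{\hat\mu}-dP_\mu)$. Since $v(\mu)\le2v$, this gives
$$\Delta^2\le4H^2(\hat\mu,\mu)\big(v(\mu)+v(\hat\mu)+\Delta^2\big)\le4H^2(\hat\mu,\mu)\,(4v+\Delta+\Delta^2).$$
The ratio $\Delta^2/(4v+\Delta+\Delta^2)$ increases with $\Delta$. Evaluating it at $h/4$ gives $H^2(\hat\mu,\mu)\ge\chi^2/320$. Therefore, with probability at least $0.8$,
$$|\hat{\mathcal P}\triangle\mathcal P|\le320M\mathcal E/\chi^2=o(|\mathcal P|).\tag{11}$$

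**Step 4: Simulation without knowing the clique.** Suppose that we are given a planted hypergraph and the column $j_0$. Place its covariates in a uniformly chosen block, and generate the other $b-1$ blocks ourselves. We can draw all covariates exactly, as well as all responses outside the input block.

Let $n_i$ be the number of times row $i$ of the input block is drawn. Then
$$\mathbb En_i=\frac{Nw}M\le\frac{N^{-\zeta}}{\chi^2}.$$
The right side is at least $N^\zeta$. By a Chernoff bound, all $n_i$ are at most $2N^{-\zeta}/\chi^2$ with probability $1-o(1)$.

For row $i$, write $Q_0=P_{\mu_0}^{\otimes n_i}$, $Q_1=P_{\mu_1}^{\otimes n_i}$ and $\Lambda=dQ_1/dQ_0$. Generate its $n_i$ responses together:

- If $X_{ij_0}=+1$, draw them from $Q_1$.
- If $X_{ij_0}=-1$, draw them from the law proportional to $(2-\Lambda)_+\,dQ_0$.

The second law can be sampled by rejection from $Q_0$, with acceptance probability at least $1/2$. Stopping after $N$ trials introduces negligible error.

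Planted rows receive exactly the right law. For the other rows, the signs $X_{ij_0}$ are independent and uniform given the clique, $j_0$ and the covariates. This is because column $j_0$ was overwritten in the covariates. Put $\xi_i=\mathbb E_{Q_0}(\Lambda-2)_+$, so that $\mathbb E_{Q_0}(2-\Lambda)_+=1+\xi_i$. The responses of such a row have $Q_0$-density
$$\frac\Lambda2+\frac{(2-\Lambda)_+}{2(1+\xi_i)}\ge\frac1{1+\xi_i}.$$
Their law is therefore within total variation $\xi_i$ of $Q_0$.

To bound $\xi_i$, let $m=\lceil\log^2N\rceil$, so that $mh\le v$. The likelihood ratio $\Lambda_1$ of one observation satisfies $\mathbb E_{\mu_0}\Lambda_1^m\le e^{m^2\chi^2}$. This follows from $(1+t)^m\le1+mt+m^2t^2$ for $m|t|\le1$ and the following formulas.

- In the normal family, $\mathbb E_{\mu_0}\Lambda_1^m=e^{m(m-1)h^2/2}$.
- In the Bernoulli family, $\Lambda_1=1+(\mu_1-\mu_0)(y-\mu_0)/v$.
- In the Poisson family, $\mathbb E_{\mu_0}\Lambda_1^m=\exp\{\mu_0[(1+t)^m-1-mt]\}$ with $t=(\mu_1-\mu_0)/\mu_0$.

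Consequently,
$$\xi_i\le2^{1-m}\,\mathbb E_{Q_0}\Lambda^m\le2^{1-m}e^{2m^2N^{-\zeta}},$$
and $\sum_i\xi_i=o(1)$.

It remains to replace $P_{\mu_0}$ by the true response law on the non-planted rows. By (5) and (10), this costs at most $A^2/v$ in Kullback–Leibler divergence per observation. The expected total over the input block is at most $NwA^2/v=N^{-\zeta}$. By Pinsker's inequality, the simulated experiment is within total variation $o(1)$ of the experiment in Steps 2 and 3. The comparison holds jointly with the clique, the columns other than $j_0$, and the position of the input block. Hence, with probability at least $0.8-o(1)$, the input is good and (11) holds for it.

**Step 5: The test.** Given a hypergraph, run Step 4 and the estimator for each of the $q$ choices of $j_0$. Declare a clique if, for some choice, both of the following hold:

- The set $\hat{\mathcal P}$ has at least $m$ rows.
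- At least $m$ columns of $X$ equal $+1$ on at least $90\%$ of $\hat{\mathcal P}$.

The test runs in time polynomial in $N$, hence polynomial in $rq$.

In the planted case, (11) shows that all columns in $\mathcal C'$ qualify, and both $|\mathcal C'|$ and $|\hat{\mathcal P}|$ exceed $m$. So the test declares a clique with probability at least $0.8-o(1)$.

In the random case, suppose that it declares a clique. By averaging over subsets of $\hat{\mathcal P}$, some $m\times m$ submatrix of $X$ has at least $90\%$ positive entries. By Hoeffding's inequality and a union bound, this has probability at most $(Mq)^me^{-0.32m^2}=o(1)$.

The two error probabilities thus sum to at most $0.2+o(1)$ along an infinite sequence of sizes. This contradicts Assumption 5.1. $\square$

### Proof of Theorem 5.3

Put $\theta=1-\gamma(u)$. Since $1\le\Gamma(N^{-1/2},R,B)\le\sqrt N$, we have $\theta\in[0,1/2]$.

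Let $0<\gamma<\gamma(u)$. Choose $\rho\in(0,1)$ and $c>0$ such that, for large $N$,
$$\Gamma\big(N^{-1/2},N^{2\rho},e^{N^{2\rho}}\big)\le N^{1-\gamma-c}.$$
If $d\log(eB)\le N^\rho$ and $N$ is large, then $Cd\ell\le N^{2\rho}$ and $B\le e^{N^{2\rho}}$. Theorem 4.1 and the monotonicity of $\Gamma$ bound the risk by $C\ell^2dN^{-\gamma-c}$, which is of the required form. If $d\log(eB)>N^\rho$, or if $N$ is bounded, the required bound exceeds one once its constant is large enough. Hence $\gamma$ is attainable.

Now suppose that some $\gamma\in(\gamma(u),1]$ is attainable with constant $C$. Then $\theta>0$. Choose $0<\zeta<\min\{\theta/3,1/10\}$ with $(2C+5)\zeta<\gamma-\gamma(u)$. Take $d=\lceil N^\zeta\rceil$ and $B=e^{N^\zeta}$. Multiplying $\varepsilon$ by $\sqrt d$ decreases $\Gamma$ by at most that factor. Thus, for infinitely many $N$,
$$\Gamma_N\ge d^{-1/2}\,\Gamma\big(N^{-1/2},N^{\zeta/5},e^{N^{\zeta/5}}\big)\ge N^{\theta-\zeta}\ge N^{2\zeta}.$$
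With the norm bound $3\sqrt d\,B$, the assumed estimator has risk at most $N^{2C\zeta-\gamma+o(1)}$. For large $N$ in this sequence, that is less than
$$N^{\theta-1-5\zeta}\le N^{-5\zeta}\,\frac dN\,\Gamma_N.$$
This contradicts Theorem 5.2. $\square$

## Appendix C: Proofs for Section 6

### Proof of Proposition 6.1

**(a)** Let $\kappa\ge1$ be a Lipschitz constant of $\psi$. Fix $z$, and put $\rho=\psi(z)/(2\kappa)$ and $S=S(u(z))$. On $[z-\rho,z+\rho]$ we have $\psi\asymp\rho$. Also, almost everywhere,
$$|(\log S(u))'|\le u'/S(u)\le C/\psi.$$
Hence $S(u)\asymp S$ and $u'\asymp S/\rho$ on this interval. It follows that
$$\omega(z,\delta)\ge cS\min\{\delta/\rho,1\},\qquad\min\{|u(z')-u(z)|,S\}\le CS\min\{|z'-z|/\rho,1\}.$$
The function $t\mapsto\min\{t/\rho,1\}/t$ is nonincreasing, and $\delta\le|z'-z|$. The ratio in Definition 3.1 is therefore bounded.

**(b)** The upper bound $1/\varepsilon$ always holds. For the lower bound we may assume that $\varepsilon$ is small. Fix $z'$ with $u(z')\ne\mu_0$. If $u=\mu_0$ on $[z-\delta,z+\delta]$, this fixed triple gives a ratio of order $1/\varepsilon$. In the tail case, take $\delta=\varepsilon^{-1/c}$ and $z=\pm2\delta$ in the relevant tail. Then $\omega(z,\delta)\le C\varepsilon$ and $\delta\le|z'-z|\le3\delta$. Also $u(z)\to\mu_0$ as $\varepsilon\to0$. The ratio is again of order $1/\varepsilon$.

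**(c)** Here $v=S=1$ and $u$ is $m$-Lipschitz. An interval of length $\delta$ has at least half its length inside $[0,1]$ or at least half outside. Hence $\omega(z,\delta)\ge2^{-m}\min\{\delta,\delta^m\}$. The ratio is at most
$$\frac{m\delta}{2^{-m}\min\{\delta,\delta^m\}+\varepsilon}\le C\varepsilon^{1/m-1}.$$
Conversely, take $z=\delta=\varepsilon^{1/m}$ and $z'=-\delta$. Then $\omega(z,\delta)\le2^m\varepsilon$ and $|u(z')-u(z)|\ge\delta$. The ratio is at least $\varepsilon^{1/m-1}/(2^{m+1}+2)$.

**(d)** Almost everywhere, $u'(z)\asymp\min\{1,|z|\}^{m-1}$. Integration gives
$$\omega(z,\delta)\asymp\delta\min\{1,|z|+\delta\}^{m-1}.$$
Hence $\omega(z,t\delta)\le Ct^m\omega(z,\delta)$ for $t\ge1$, and $\Gamma\le CR^{m-1}$. $\square$
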